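\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{eucal}
\usepackage[hidelinks]{hyperref}

\newtheorem{clm}{Claim}[section]
\theoremstyle{definition}
\newtheorem{df}[clm]{Definition}
\numberwithin{equation}{section}

\newcommand{\bbA}{\mathbb A}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\Zp}{\mathbf Z_p}
\newcommand{\calI}{\mathscr I}
\newcommand{\calJ}{\mathscr J}
\newcommand{\calC}{\mathscr C}
\newcommand{\calE}{\mathscr E}
\newcommand{\calR}{\mathscr R}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[A square-root law]{A square-root law for local reductions to the Mal'tsev case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I determine the worst-case level of consistency needed to reduce an
$n$-variable instance of a finite-template CSP, by a local translation, to a
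single Mal'tsev instance. Level $O(\sqrt n)$ suffices for every template with a
weak near unanimity polymorphism. A three-element template preserved by the
operation from Willard's counter-example needs level $\Omega(\sqrt n)$. Every
template without a weak near unanimity polymorphism needs level $\Omega(n)$.
\end{abstract}

\maketitle

\section{Reducing to the Mal'tsev case}

In 2017, Feder, Kinne and Rafiey \cite{fkr} proposed to solve the homomorphism
problem for any digraph with a weak near unanimity (WNU) polymorphism in three
stages:
\begin{enumerate}
\item Enforce local consistency, obtaining lists of plausible values.
\item Shrink the lists until the instance has a multi-sorted Mal'tsev
polymorphism.
\item Solve what remains by a Mal'tsev algorithm such as \cite{bd}.
\end{enumerate}
Willard \cite{willard} showed that their rule for stage (2) can destroy every
solution. His examples come from a three-element algebra, and they defeat one
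particular rule applied after one particular level of consistency.

In this note I ask how far such examples can be pushed when stage (1) may use
any level of consistency, and stage (2) may be any local translation into any
Mal'tsev algebras. Some restriction on stage (2) is necessary, since otherwise
it could simply run the algorithm of Bulatov \cite{bul-DC} or Zhuk \cite{zhuk}.

A \emph{template} is a finite structure with finitely many relations. A
\emph{$k$-system} for an instance $\calI$ gives, for each set $K$ of at most $k$
variables, a nonempty list $L(K)$ of assignments to $K$ satisfying the
constraints that lie within $K$, in such a way that $L(K)|_J=L(J)$ for
$J\subseteq K$. A union of $k$-systems is a $k$-system. Enforcing
$k$-consistency finds the largest one, or finds that there is none.

\begin{df} \label{df-relax}
A \emph{Mal'tsev relaxation} of a $k$-system $L$ is a multi-sorted instance
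$\calJ$ with the following additional data.
\begin{enumerate}
\item Each domain $D_v$, which may be infinite, carries an operation $m$ with
$m(x,y,y)=m(y,y,x)=x$. These operations jointly preserve the constraint
relations of $\calJ$.
\item Each variable $v$ of $\calJ$ has a set $K_v$ of at most $k$ variables of
$\calI$ and a map $g_v:L(K_v)\to D_v$. For each constraint $R(v_1,\dots,v_r)$ of
$\calJ$, the set $K=\bigcup_i K_{v_i}$ has at most $k$ elements, and
\[
\bigl(g_{v_1}(f|_{K_{v_1}}),\dots,g_{v_r}(f|_{K_{v_r}})\bigr)\in R
\quad\text{for all } f\in L(K).
\]
\end{enumerate}
Say that $\calI$ is \emph{refuted at level $k$} if it has no $k$-system, or its
largest $k$-system has an unsatisfiable Mal'tsev relaxation. Let
$\ell_\bbA(n)$ be the least $k$ such that every unsatisfiable instance of
$\CSP(\bbA)$ with at most $n$ variables is refuted at level $k$.
\end{df}

The maps $g_v$ turn solutions of $\calI$ into solutions of $\calJ$, so
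refutations are sound. A refutation at one level gives one at every higher
level, and $\ell_\bbA(n)\le n$. Retracting the lists onto a Mal'tsev instance is
a relaxation with $|K_v|=1$. The output of the $k$-consistency reduction of
Dalmau and Opr\v sal \cite{do} to a Mal'tsev template is another example, once
its identifications of variables are written as equality constraints.

\begin{clm} \label{clm-lower}
There is a template $\bbA$ on $\{0,1,2\}$, preserved by Willard's $3$-ary WNU
operation, with $\ell_\bbA(n)=\Omega(\sqrt n)$. Moreover, the same bound holds
for some core balanced digraph with a $3$-ary WNU polymorphism.
\end{clm}

One might expect better examples to reach a linear level. The main result of
this note is that no template with a WNU polymorphism does so, or even exceeds
the order of growth in Claim~\ref{clm-lower}.

\begin{clm} \label{clm-upper}
If a template $\bbA$ has $d$ elements, relations of arity at most $\rho$, and a
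WNU polymorphism, then
\[
\ell_\bbA(n)\le 2d\lceil\sqrt n\,\rceil+d+\rho+3 .
\]
Relaxations with domains of size at most $d+1$ and arities at most
$\max(\rho,d+1)$ are enough for this.
\end{clm}

\begin{clm} \label{clm-linear}
If a template $\bbA$ has no WNU polymorphism, then $\ell_\bbA(n)=\Omega(n)$.
\end{clm}

The disjoint union of all the relaxations permitted in Claim~\ref{clm-upper} is
a single Mal'tsev instance, determined by the lists, which is satisfiable
exactly when $\calI$ is. Thus a template has a WNU polymorphism if and only if
it reduces to the Mal'tsev case at a sublinear level. These statements concern
locality and use no complexity assumption. Claim~\ref{clm-upper} does not give a
polynomial-time algorithm, and it does not rescue the deletion rule of
\cite{fkr}.

The closest earlier work concerns affine targets. Dalmau and Opr\v sal
\cite{do} conjectured that every tractable CSP reduces at a constant level to
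linear equations over $\bbZ$. Lichter and Pago \cite{lp} refuted this with a
seven-element template that needs a linear level. Their template is itself
Mal'tsev, so it gives no lower bound on $\ell_\bbA$; it does show that
Claim~\ref{clm-upper} fails for affine targets. Zhuk \cite{zhuk-univ} has
recently shown that singleton tests built from arc consistency and a constant
level of the affine hierarchy solve every CSP with a WNU polymorphism. That
algorithm feeds the outcome of each test back into the lists, whereas stage (3)
is run only once.

Sections~\ref{sec-lower} and~\ref{sec-upper} prove Claims~\ref{clm-lower}
and~\ref{clm-upper}. Section~\ref{sec-disc} draws a consequence for
$\bbZ$-affine consistency, and the last section gives the example behind
Claim~\ref{clm-linear}. Throughout, $S+u$ and $S-u$ abbreviate $S\cup\{u\}$ and
$S\setminus\{u\}$.

\section{Proof of Claim~\ref{clm-lower}} \label{sec-lower}

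\subsection{Outline for CSP experts}

Let $A=\{0,1,2\}$. Willard's operation $\phi(x,y,z)$ is $x+y+z \pmod 2$ on
$\{0,1\}^3$ and sends $(2,2,2)$ to $2$. On any other triple it returns the entry
from $\{0,1\}$ which cyclically follows a $2$. It is idempotent and cyclic. Let
$\bbA=\langle A;E,R_1,R_2,R_3\rangle$, where
\begin{align*}
E&=A^2\setminus\{(2,2)\},\\
R_1&=\{(x,y,z)\in\bbZ_2^3: x+y+z=0\}\cup\{(2,2,2)\},\\
R_2&=\{(x,y,z)\in\bbZ_2^3: x+y+z=1\}\cup\{(2,2,2)\},\\
R_3&=\{(x,y,z)\in A^3: \text{if $y=z=2$ then $x=2$}\}.
\end{align*}
The first three relations form the second template of \cite{willard}, and are
preserved by $\phi$. So is $R_3$, because $\phi$ takes the value $2$ only at
$(2,2,2)$.

An inconsistent linear system written with $R_1$ and $R_2$ forces the value $2$.
Linear algebra can see this, but $k$-consistency cannot. A network of $R_3$
constraints carries the value $2$ from many such systems to a variable where it
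is forbidden. Consistency could follow this propagation if it knew where to
start, but a Mal'tsev relaxation cannot. I will use $k+1$ systems of size $O(k)$
and a network of size $O(k^2)$.

\subsection{Sources of the construction}

The template is semilattice block Mal'tsev in the sense of Bulatov
\cite{bul-block}. Hiding an inconsistent system behind an extra value is the
device of \cite{willard}, and also of \cite{lp}. The systems are Tseitin
contradictions on expanders \cite{bw}. The network is a pyramid, and the
argument about paths in section~\ref{sec-ps} is Cook's \cite{cook}.
Claim~\ref{clm-nu} below is a noncommutative form of the connection between
pebbling and Nullstellensatz degree found in \cite{bcip}.

\subsection{The instance and its lists}

Fix $k\ge1$. For some absolute $\varepsilon>0$ there is a cubic graph on $t$
vertices, with $3k/\varepsilon<t=O(k)$, in which every vertex set $U$ has edge
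boundary of size $|\partial U|\ge\varepsilon\min(|U|,t-|U|)$; see \cite{hlw}. A
\emph{block} has the edges of this graph as variables. The three edges at one
special vertex are constrained by $R_2$, and those at every other vertex by
$R_1$. The graph is connected and the equations add up to $0=1$, so the only
solution of a block is the constant $2$.

For a set $K$ of at most $k$ edges, consider the vertex sets $U$ with $|U|<t/3$
and $\partial U\subseteq K$. By expansion they are closed under symmetric
difference, and $\partial$ is injective on them. So their boundaries form a
subspace $W_K$ of $\bbZ_2^K$. Let $T(K)$ consist of those $f:K\to\bbZ_2$ whose
sum over each such $\partial U$ is $1$ exactly when $U$ contains the special
vertex. These are the extensions to $\bbZ_2^K$ of a linear functional on $W_K$.
Since $W_K\cap\bbZ_2^J=W_J$ for $J\subseteq K$, we have $T(K)|_J=T(J)$. Thus $T$
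is a $k$-system for the block which never uses the value $2$.

Let $V=\{(i,j): i,j\ge0,\ i+j\le k\}$. Its \emph{apex} is $o=(0,0)$, and its
\emph{base} is given by $i+j=k$. A non-base vertex $(i,j)$ has the
\emph{children} $(i+1,j)$ and $(i,j+1)$. A \emph{path} moves from parent to
child and ends in the base. The instance $\calI$ consists of
\begin{itemize}
\item the constraint $E(o,o)$;
\item the constraints $R_3\bigl((i,j),(i+1,j),(i,j+1)\bigr)$ for $i+j<k$;
\item for each base vertex $b$, a separate block having $b$ as one of its
variables.
\end{itemize}
There are $O(k^2)$ variables and constraints. A solution would be $2$ on the
base, hence on all of $V$, contrary to $E(o,o)$. So $\calI$ is unsatisfiable.

Call $Z\subseteq V$ \emph{admissible} if it contains $o$ and each of its
non-base members has a child in $Z$. Let $L_Z(K)$ consist of the assignments to
$K$ of the following form. A non-base vertex of $V$ gets $0$ if it is in $Z$,
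and $2$ otherwise. The part of $K$ in the block of $b$ gets an assignment from
$T$ if $b\in Z$, and the constant $2$ otherwise. For admissible $Z$ this is a
$k$-system. Let $L$ be the union of these systems.

\subsection{A pseudo-solution} \label{sec-ps}

Let $F(Y)$ be the free algebra on $Y$ with one operation $m$ satisfying the
Mal'tsev identities. I use the same notation for a map between sets and for the
induced homomorphism between free algebras.

\begin{df}
A \emph{pseudo-solution of level $k$} is a $k$-system $L$ together with elements
$\mu_K\in F(L(K))$ such that $\mu_K|_J=\mu_J$ for $J\subseteq K$.
\end{df}

\begin{clm} \label{clm-ps}
An instance with a pseudo-solution of level $k$ is not refuted at level $k$.
\end{clm}

\begin{proof}
We may enlarge $L$ to the largest $k$-system. Given a Mal'tsev relaxation,
extend each $g_v$ to a homomorphism $F(L(K_v))\to D_v$ and assign to $v$ the
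image of $\mu_{K_v}$. On a constraint $R$ with associated set $K$, these values
form the image of $\mu_K$ under a homomorphism sending every generator into $R$.
Since $R$ is a subalgebra, the constraint holds.
\end{proof}

Let $U$ be a finite linearly ordered set, and let $\calR$ be a nonempty family
of subsets of $U$ closed under taking subsets. I define an element
$\nu(\calR)$ of the free algebra on the power set of $U$. If $U$ is empty, it is
the generator $\varnothing$. Otherwise let $u=\min U$ and put
\[
\calR_0=\{S\subseteq U-u: S\in\calR\},\qquad
\calR_1=\{S\subseteq U-u: S+u\in\calR\}.
\]
If $\calR_1$ is empty, let $\nu(\calR)=\nu(\calR_0)$. If not, let
\[
\nu(\calR)=m\bigl(\nu(\calR_0),\ \nu(\calR_1),\ \nu(\calR_1)+u\bigr).
\]
A \emph{rule} of $\calR$ is a pair $(P,v)$ such that all elements of $P$ precede
$v$, and $P\subseteq S\in\calR$ implies $S+v\in\calR$. A member $S$ of $\calR$
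is \emph{closed} if $v\in S$ for every rule $(P,v)$ with $P\subseteq S$. For
$K\subseteq U$ let $\calR|_K$ be the family $\{S\in\calR:S\subseteq K\}$ on $K$.

\begin{clm} \label{clm-nu}
\ 
\begin{enumerate}
\item $\nu(\calR)\cap K=\nu(\calR|_K)$ for all $K\subseteq U$.
\item $\nu(\calR)$ lies in the subalgebra generated by the closed members of
$\calR$.
\end{enumerate}
\end{clm}

\begin{proof}
Both parts go by induction on $|U|$.

(1) If $u\in K$, then intersecting with $K$ commutes with the recursion. If
$u\notin K$, then intersecting with $K$ makes the last two arguments of $m$
equal. So $\nu(\calR)\cap K=\nu(\calR_0)\cap K$, and $\calR_0|_K=\calR|_K$.

(2) Let $(P,v)$ be a rule of $\calR$ with $v\ne u$. Then $(P-u,v)$ is a rule of
$\calR_1$, and also of $\calR_0$ when $u\notin P$. Hence $S+u$ is closed in
$\calR$ whenever $S$ is closed in $\calR_1$. Also, a set that is closed in
$\calR_0$ or $\calR_1$ obeys every rule of $\calR$ except possibly
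$(\varnothing,u)$. This settles the case where $(\varnothing,u)$ is not a rule.
If it is a rule, then $\calR_0=\calR_1$, so $\nu(\calR)=\nu(\calR_1)+u$.
\end{proof}

Now order $V$ so that $i+j$ never increases. Let $\calR$ consist of the subsets
of $V$ which miss at least one path from $o$. For $S\subseteq V$ let $f_S$ give
the value $0$ to the non-base vertices outside $S$, and the value $2$ to every
other variable of $\calI$. Let $\mu_K$ be the image of $\nu(\calR)$ under
$S\mapsto f_S|_K$. These elements are compatible with restriction.

\begin{clm}
If $|K|\le k$, then $\mu_K\in F(L(K))$.
\end{clm}

\begin{proof}
Obtain $\hat K\subseteq V$ from $K$ by replacing each block variable with the
base vertex of its block. Then $f_S|_K$ depends only on $S\cap\hat K$. By
Claim~\ref{clm-nu}, it suffices to show that $f_S|_K\in L(K)$ for each closed
member $S$ of $\calR|_{\hat K}$.

First, $(\varnothing,b)$ is a rule of $\calR|_{\hat K}$ for each base vertex
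$b\in\hat K$. To see this, suppose that $S'\subseteq\hat K-b$ misses a path
$\gamma$ from $o$ to $b$. At each of the $k$ non-base vertices of $\gamma$, step
to the child not on $\gamma$ and continue in that direction to the base. The
branches that increase $j$ have distinct values of $i$ and lie strictly on one
side of $\gamma$. Those that increase $i$ have distinct values of $j$ and lie
strictly on the other side. So the $k$ branches are disjoint from $\gamma$ and
from each other. As $|S'|<k$, one of them misses $S'$, giving a path from $o$
that misses $S'+b$. It follows that $S$ contains all base vertices of $\hat K$.

Let $Z$ be the set of vertices at which some path missing $S$ starts. It is
admissible and disjoint from $S$. Suppose that $v\in\hat K$ is in neither $S$
nor $Z$. Then every path from $v$ meets the set $P$ of members of $S$ preceding
$v$. So $(P,v)$ is a rule, which contradicts the closedness of $S$. Hence
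$\hat K\cap Z=\hat K\setminus S$, and $f_S|_K\in L_Z(K)$.
\end{proof}

Thus $\calI$ has a pseudo-solution of level $k$, and
$\ell_\bbA(n)=\Omega(\sqrt n)$.

\subsection{The digraph}

A template $\bbA'$ \emph{pp-constructs} $\bbP$ if $\bbP$ is homomorphically
equivalent to a structure on a power of $A'$ whose relations are pp-definable in
$\bbA'$ \cite{bop}.

\begin{clm} \label{clm-transfer}
Suppose that $\bbA'$ pp-constructs the template $\bbP$. There is a constant $c$
such that every instance $\calI$ of $\CSP(\bbP)$ with $t$ variables and
constraints in total has an equisatisfiable instance $\calI'$ of $\CSP(\bbA')$
with at most $ct$ variables and the following property. If $k\ge c$ and $\calI$
has a pseudo-solution of level $ck$, then $\calI'$ has one of level $k$.
\end{clm}

\begin{proof}
Use the usual reduction, which replaces each variable by a tuple of variables
and each constraint by a copy of a pp-formula. If a new variable $v$ comes from
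a variable $x$, let $K_v=\{x\}$ and let $g_v$ be the corresponding coordinate of
the homomorphism out of $\bbP$. If $v$ comes from a constraint, let $K_v$ be its
scope and let $g_v$ read off a witness, chosen once for each satisfying tuple.

For a set $J$ of at most $k$ new variables put $K=\bigcup_{v\in J}K_v$. Define
$L'(J)$ and $\mu'_J$ as the images of $L(K)$ and $\mu_K$ under
$(g_v)_{v\in J}$. These lists satisfy the new constraints, because a listed
assignment to part of an old scope extends to the whole scope.

Finally, eliminate equality constraints by keeping one variable from each
equality class. By $3$-consistency, variables in the same class are equal in all
lists. So the restricted lists satisfy the resulting constraints, once $k$ is at
least $3$ and at least twice the largest arity of $\bbA'$.
\end{proof}

The template $\bbA$ is core, since each of its elements is pp-definable from
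$E$, $R_1$ and $R_2$. The construction of Bul\'in, Deli\'c, Jackson and Niven
\cite{bdjn} gives a balanced digraph $\bbH$ in which $\bbA$ is pp-definable.
This digraph is core and has a $3$-ary WNU polymorphism because $\bbA$ does
\cite[Corollary~4.2, Theorem~5.1]{bdjn}. Claims~\ref{clm-ps}
and~\ref{clm-transfer} give $\ell_\bbH(n)=\Omega(\sqrt n)$, completing the proof
of Claim~\ref{clm-lower}.

\section{Proof of Claim~\ref{clm-upper}} \label{sec-upper}

\subsection{Outline for CSP experts}

A subdirect binary relation is \emph{linked} if it is connected as a bipartite
graph. Call a set of variables \emph{unlinked} in a system $L$ if $L(x,y)$ is
not linked for any two distinct members $x,y$. Let $\omega(L)$ be the largest
size of an unlinked set.

Willard observes that the microstructure graph of his first example is
disconnected, and he attaches a gadget to connect it. The original variables
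nevertheless remain an unlinked set. I will show that such sets cannot be
avoided: if the level is large compared with $\omega(L)$, then the instance
retracts onto a Mal'tsev instance. On the other hand, fixing one variable of a
large unlinked set shrinks many lists at once. So a decision tree of depth
$O(\sqrt n)$ removes all unlinked sets larger than $\sqrt n$, and the tree
itself can be encoded by equations over $\bbZ_2$.

Treating endomorphisms as solutions of an auxiliary instance is Mar\'oti's idea
\cite{maroti}. Unlinked subinstances are central to both dichotomy algorithms
\cite{bul-DC,zhuk}, and Zhuk's theorem on them was applied to semilattice block
Mal'tsev templates in \cite{mmmp}.

\subsection{Algebraic tools}

Until section~\ref{sec-tree}, all algebras are finite and have a single
operation $w$ of a fixed arity $q\ge3$. It is an idempotent WNU which is
\emph{special}, meaning that
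\[
w(x,\dots,x,w(x,\dots,x,y))=w(x,\dots,x,y).
\]
Every idempotent WNU on a finite set generates a special one \cite{mm}. For a
prime $p$ dividing $q-1$, let $\Zp=\langle\bbZ_p;x_1+\dots+x_q\rangle$.

A nonempty subalgebra $C$ \emph{absorbs} $B$ if some term takes values in $C$
whenever all but at most one of its arguments lie in $C$. It is \emph{central}
if in addition, for each $a\in B\setminus C$, the pair $(a,a)$ is not generated
by $(\{a\}\times C)\cup(C\times\{a\})$. I call $C$ \emph{strong} if it is
central or absorbs with a binary term, and I call $B$ \emph{strong-free} if it
has no proper strong subalgebra.

Directly from the definitions, strongness passes to powers $C^r\le B^r$, to
nonempty intersections with subalgebras, and to preimages under surjective
homomorphisms. Hence quotients of strong-free algebras are strong-free. So are
finite products, since a strong subalgebra of $B\times B'$ must contain every
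fibre $\{b\}\times B'$ or $B\times\{b'\}$ that it meets. By a \emph{PC algebra}
I will mean a strong-free algebra with at least two elements on which every
operation is a polynomial.

Consider an instance whose domains $D_x$ are algebras and whose constraint
relations are subdirect subalgebras. It is \emph{cycle-consistent} if every
closed path of constraints at a variable $x$ connects each $a\in D_x$ to itself.
It is \emph{irreducible} if the following holds for every instance made from
projections of some of its constraints: if that instance has a connected
constraint hypergraph and a disconnected microstructure graph, then each value
of each of its variables occurs in one of its solutions.

I need four known results.
\begin{itemize}
\item[(A)] A strong-free algebra with at least two elements maps onto some $\Zp$
or onto a PC algebra \cite[Theorem~5.1]{zhuk}, \cite[Section~2]{zhuk-simple}.
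\item[(B)] A linked subdirect product of two strong-free algebras is their full
product. This is Zhuk's form of the Absorption Theorem of \cite{bk}; see
\cite{zhuk-simple,brady}.
\item[(C)] Suppose that a cycle-consistent irreducible instance has a solution.
Let $C$ be a strong subalgebra of $D_x$, or a fibre of a homomorphism from $D_x$
onto a PC algebra. Then there is a solution with $x\in C$
\cite[Theorem~42 and Section~3.4]{zhuk-simple}.
\item[(D)] If no subalgebra of $B$ has a proper absorbing subalgebra, then $B$
has a Mal'tsev term \cite{bks}.
\end{itemize}
(Finitely many idempotent algebras embed in their product, so it makes no
difference in (C) whether the domains lie in one algebra.) The next facts are
standard consequences of (B).

\begin{clm} \label{clm-pc}
Let $Q$ be a PC algebra and let $B,B'$ be strong-free.
\begin{enumerate}
\item A subdirect $R\le B\times Q$ is full or is the graph of a map $B\to Q$.
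\item A subdirect $R\le Q^r$ contains every tuple whose binary projections lie
in those of $R$.
\item If $R\le B\times B'\times Q$ has full binary projections, then it is full.
\end{enumerate}
\end{clm}

\begin{proof}
A congruence of $Q^r$ is preserved by all operations on $Q$, applied
coordinatewise, and is therefore the kernel of a projection onto a set of
coordinates. In particular $Q$ is simple.

(1) The components of $R$ define a congruence of $Q$. If it is equality, then
$R$ is a graph. Otherwise (B) applies.

(2) By (1), each binary projection is full or is a bijection. After deleting
duplicated coordinates we may assume that all are full, and we must show that
$R=Q^r$. If not, then by induction and (1), $R$ is the graph of a surjective
homomorphism $Q^{r-1}\to Q$. This depends on just one coordinate, a
contradiction.

(3) Otherwise $R$ is the graph of a homomorphism $\eta:B\times B'\to Q$ which
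stays surjective when either argument is fixed. The matrices
$(\eta(b_i,b'_j))_{i,j\le r}$ form a subalgebra of $Q^{r\times r}$ with full
binary projections. By (2) we get $|Q|^{r^2}\le(|B||B'|)^r$, which is false for
large $r$.
\end{proof}

Call a system \emph{invariant} if its lists are subalgebras. A \emph{solution
of a system} is an assignment to all variables whose restrictions lie in the
lists.

\begin{clm} \label{clm-safe}
Let $L$ be an invariant $k$-system which has a solution, where
$k\ge\max(3,\omega(L))$. If $C\subseteq L(x)$ is as in {\rm(C)}, then $L$ has a
solution with $x\in C$.
\end{clm}

\begin{proof}
Regard the lists as the constraints of an instance. Given variables
$x_0,\dots,x_r$ and a listed assignment $a_0,a_r$ to $x_0,x_r$, we can choose
$a_1,\dots,a_{r-1}$ so that consecutive values form listed assignments: at each
step, extend $(a_i,a_r)$ to $x_{i+1}$. Taking $x_0=x_r$ gives cycle-consistency.

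Now take some of the lists, forming a connected hypergraph on a set $W$ of
variables, with a disconnected microstructure graph. Each component of that
graph meets every $L(y)$ with $y\in W$. By the previous paragraph, no pair in
any $L(y,z)$ with $y,z\in W$ joins two components. So $W$ is unlinked and
$|W|\le k$. The members of $L(W)$ are then solutions through every value. This
proves irreducibility, and (C) applies.
\end{proof}

\subsection{Shrinking lists around a solution}

Fact (C) says nothing about affine quotients. The following operation removes
them while keeping a given solution and keeping linked pairs linked.

For $s\in B$ and a prime $p$ dividing $q-1$, let $[s,B]_p$ be the set of all
$\tau(s,b_1,\dots,b_r)$, where $b_i\in B$ and $\tau$ is a term for which
\begin{equation} \label{eq-term}
\tau(x,y_1,\dots,y_r)=x\quad\text{holds in }\Zp .
\end{equation}
This is a subalgebra containing $s$. Apply these operations repeatedly, cycling
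through the primes in a fixed order, and let $B_{(s)}$ be the subalgebra at
which the process stabilizes.

\begin{clm} \label{clm-derived}
\ 
\begin{enumerate}
\item If $s\in B'\le B$, then $B'_{(s)}\subseteq B_{(s)}$. A surjective
homomorphism $\eta:B\to B''$ maps $B_{(s)}$ onto $B''_{(\eta(s))}$.
\item $B_{(s)}$ does not map onto any $\Zp$.
\item $B_{(s)}$ meets every absorbing subalgebra of $B$.
\item If $R\le B\times B'$ is subdirect and linked, and $(s,s')\in R$, then
$R_{((s,s'))}$ is a linked subdirect product of $B_{(s)}$ and $B'_{(s')}$.
\item If $B\le D^D$ contains $\id$ and is closed under composition, then the
same is true of $B_{(\id)}$.
\item If $B$ is a finite power of a PC algebra, then $B_{(s)}=B$.
\end{enumerate}
\end{clm}

\begin{proof}
Part (1) is immediate. Part (2) holds because a homomorphic image of $B_{(s)}$
is also stable under the operations, whereas $[a,\Zp]_p=\{a\}$. For the
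remaining parts it suffices to treat one step $B\mapsto[s,B]_p$.

(3) Let $C$ absorb $B$. In $\Zp$ the absorbing term has a nonzero coefficient.
Put $x$ in that position and $y$ in all others, obtaining $\sigma(x,y)$. This
permutes $\bbZ_p$ as a function of $x$, so its $p!$-th iterate $\tau(x,y)$ in
$x$ satisfies \eqref{eq-term}. For $c\in C$ we have $\tau(s,c)\in C$. Thus
$C\cap[s,B]_p$ is nonempty, and it absorbs $[s,B]_p$. In particular, $\Zp$ is
strong-free.

(4) Consider $\tau(s,b_1,\dots,b_r)\in[s,B]_p$. Choose walks in $R$ from each
$b_i$ to $s$, padded to a common length, and a walk of that length going back
and forth between $s$ and $s'$. Applying $\tau$ gives a walk in $[(s,s'),R]_p$
from $\tau(s,b_1,\dots,b_r)$ to $\tau(s,\dots,s)=s$.

(5) If $f=\tau(\id,b_1,\dots,b_r)$ and $f'=\tau'(\id,\bar b')$, then
\[
f\circ f'=\tau\bigl(\tau'(\id,\bar b'),\,b_1\circ f',\dots,b_r\circ f'\bigr).
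\]
The composite term satisfies \eqref{eq-term}, and each $b_i\circ f'$ is in $B$.

(6) List $B$ as $b_1,\dots,b_r$, and let $u_1,\dots,u_r$ be the standard basis
of $\bbZ_p^r$. The pairs $(s,0)$ and $(b_i,u_i)$ generate a subdirect product
$G\le B\times\Zp^r$. Its components define a common quotient of the two factors.
A nontrivial quotient of $B$ maps onto a PC algebra, while all polynomials of a
quotient of $\Zp^r$ are affine. So $G$ is linked, and is full by (B). For each
$b\in B$, a term producing $(b,0)$ from the generators satisfies
\eqref{eq-term}.
\end{proof}

\subsection{Cores without large unlinked sets}

An \emph{endomorphism} of a multi-sorted instance is a family of maps
$e_x:D_x\to D_x$ carrying each constraint relation into itself. The instance is
\emph{core} if all its endomorphisms consist of permutations.

\begin{clm} \label{clm-core}
Let $\calC$ be a core instance whose domains $D_x$ are algebras with at most $d$
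elements, and whose constraint relations are subalgebras of arity at most
$\rho$. Suppose that $\calC$ has a $k$-system $L$ with $L(x)=D_x$ for all $x$,
where
\[
\omega(L)\le h\quad\text{and}\quad k\ge dh+d+\rho+3 .
\]
Then no subalgebra of $\prod_xD_x$ has a proper absorbing subalgebra.
Consequently the $D_x$ have a common Mal'tsev term.
\end{clm}

\begin{proof}
Let $\calE$ be the instance with a variable $(x,a)$, ranging over $D_x$, for
each $x$ and each $a\in D_x$. For every constraint $R(x_1,\dots,x_r)$ of $\calC$
and every $(a_1,\dots,a_r)\in R$, it has the constraint
$R((x_1,a_1),\dots,(x_r,a_r))$. Its solutions are the endomorphisms of $\calC$.
One of them is $s:(x,a)\mapsto a$.

For a set $K$ of at most $k$ variables of $\calE$, let $M(K)$ be the algebra
generated by $s|_K$ and the assignments $(x,a)\mapsto f(x)$, where $f$ runs over
the list of $L$ on the first coordinates of $K$. This is an invariant $k$-system
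for $\calE$. Its list at $(x,a)$ is $D_x$, and for $x\ne y$ its list at
$(x,a),(y,b)$ contains $L(x,y)$. Hence $\omega(M)\le dh$. Put
\[
N(K)=M(K)_{(s|_K)}.
\]
By Claim~\ref{clm-derived}(1,4), $N$ is an invariant $k$-system with
$\omega(N)\le dh$. It has the solution $s$. I will show that its unary lists are
singletons.

Let $B=(D_x)_{(a)}$ be the list of $N$ at $(x,a)$, and let $K=\{x\}\times B$.
The list $M(\{x\}\times D_x)$ is the monoid of unary polynomials of $D_x$. By
Claim~\ref{clm-derived}(5), $N(\{x\}\times D_x)$ is also a monoid, and $B$ is
the orbit of $a$ under it. Therefore $N(K)\subseteq B^B$. Let $\Pi\le B^B$ be
the algebra of unary polynomials of $B$. Since $\Pi\le M(K)$, we have
\begin{equation} \label{eq-pi}
\Pi_{(\id)}\subseteq N(K)\subseteq B^B .
\end{equation}

\emph{Step 1: $B$ is strong-free.} Suppose that $C$ is a proper strong
subalgebra. The set $\Pi\cap C^B$ contains a constant map and absorbs $\Pi$. By
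Claim~\ref{clm-derived}(3) and \eqref{eq-pi}, the set $C'=N(K)\cap C^B$ is
nonempty, and hence strong in $N(K)$.

Adjoin a variable $z$ which records the whole restriction to $K$. That is, give
$J+z$ the list $\{(f|_J,f|_K):f\in N(J\cup K)\}$. The result is an invariant
$(k-d)$-system which has a solution and has no unlinked set larger than $dh+1$.
By Claim~\ref{clm-safe} it has a solution with $z\in C'$. As $k-d\ge\rho$, this
is an endomorphism $e$ with $e_x(B)\subseteq C$, which is impossible in a core.
Note that Step 1 applies to every unary list of $N$.

\emph{Step 2: $|B|=1$.} Suppose not. By (A) and Claim~\ref{clm-derived}(2),
there is a homomorphism $\eta$ from $B$ onto a PC algebra $Q$. It induces a
homomorphism from $\Pi$ onto $Q^Q$, which is still surjective on $\Pi_{(\id)}$
by Claim~\ref{clm-derived}(1,6). By \eqref{eq-pi},
\begin{equation} \label{eq-const}
\{\eta\circ f:f\in N(K)\}\ \text{ contains all constant maps to $Q$.}
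\end{equation}
In particular $\eta$ maps $N(u)$ onto $Q$ for each $u\in K$. Let
$\Sigma\le Q^K$ consist of the maps $(x,b)\mapsto\eta(e_x(b))$, where $e$ is an
endomorphism with $e_x(B)\subseteq B$. By Claim~\ref{clm-safe}, $\Sigma$ is
subdirect.

Fix $c\in Q$ and distinct $u,v\in K$. I claim that some member of $\Sigma$ has
the value $c$ at both $u$ and $v$. Define an invariant $(k-1)$-system by
\[
N'(J)=\{f|_J: f\in N(J+u),\ \eta(f(u))=c\}.
\]
It has a solution, by Claim~\ref{clm-safe} applied to $N$.

To bound $\omega(N')$, suppose that $N(y,z)$ is linked. By Step 1 and (B), it
equals $N(y)\times N(z)$. If $f(y)$ determines $\eta(f(u))$ for $f\in N(y,u)$,
then $N'(y,z)=N'(y)\times N(z)$, and symmetrically for $z$. If neither $f(y)$
nor $f(z)$ determines it, then Claim~\ref{clm-pc}(1,3) gives $N'(y,z)=N(y,z)$.
In each case $N'(y,z)$ is linked. Thus $\omega(N')\le dh$.

By \eqref{eq-const} and Claim~\ref{clm-pc}(1), the image of $N(u,v)$ in $Q^2$ is
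either equality or $Q^2$. In the first case every solution of $N'$ has
$v\in\eta^{-1}(c)$. In the second case $\eta$ maps $N'(v)$ onto $Q$, and
Claim~\ref{clm-safe} provides such a solution. This gives the required member of
$\Sigma$.

By Claim~\ref{clm-pc}(2), $\Sigma$ contains the constant tuple $c$. So an
endomorphism maps $B$ into its proper subset $\eta^{-1}(c)$, a contradiction.

\emph{Step 3.} Let $D=\prod_xD_x$. By Step 2 and Claim~\ref{clm-derived}(1),
$D'_{(a)}=\{a\}$ whenever $a\in D'\le D$. By Claim~\ref{clm-derived}(3), an
absorbing subalgebra of $D'$ contains every $a\in D'$. Now apply (D).
\end{proof}

\subsection{The decision tree} \label{sec-tree}

I can now prove Claim~\ref{clm-upper}. A retraction of $\bbA$ onto its core
carries $k$-systems to $k$-systems, and relaxations can be composed with it. So
I may assume that $\bbA$ is core, and then it has an idempotent WNU polymorphism
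$w$. Put
\[
h=\lceil\sqrt n\,\rceil,\qquad k_0=dh+d+\rho+3,\qquad k=dh+k_0 .
\]
Let $\calI$ be an unsatisfiable instance with at most $n$ variables which has a
$k$-system. Let $L$ be the largest one; it is preserved by $w$.

The nodes of the tree are listed assignments $\alpha\in L(Z_\alpha)$, with the
empty assignment as root. To each node belongs the $(k-|Z_\alpha|)$-system
\[
L_\alpha(K)=\{f|_K: f\in L(Z_\alpha\cup K),\ f|_{Z_\alpha}=\alpha\},
\]
which is preserved by $w$ because $w$ is idempotent. If $\omega(L_\alpha)\le h$,
then $\alpha$ is a leaf. Otherwise choose an unlinked set $W$ with $|W|>h$ and a
variable $y\in W$. The children of $\alpha$ are its extensions by
$y\mapsto a$, for $a\in L_\alpha(y)$.

In each child, the list of every variable of $W$ is strictly smaller. Indeed,
for $z\in W-y$ the neighbours of $a$ lie in one component of $L_\alpha(y,z)$,
and the list of $y$ becomes a singleton. The unary lists at the root have total
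size at most $dn$. So the depth is at most $dn/h\le dh$, and every $L_\alpha$
has level at least $k_0$.

Let $\lambda$ be a leaf. Consider the instance with domains $L_\lambda(x)$ and
constraint relations $L_\lambda(K)$, where $K$ runs over the scopes of $\calI$.
Choose an endomorphism $e^\lambda$ whose images have the least total size. After
passing to a power, it is a retraction. Its image $\calC_\lambda$ is a core
instance, and is unsatisfiable because $\calI$ is.

The operations $e^\lambda_x\circ w$ form an idempotent multi-sorted WNU
polymorphism of $\calC_\lambda$. Replace it by a special one which it generates.
The image of $L_\lambda$ under $e^\lambda$ gives a $k_0$-system for
$\calC_\lambda$ with full unary lists. It has no unlinked set larger than $h$,
since an image of a connected graph is connected. By Claim~\ref{clm-core},
$\calC_\lambda$ has a multi-sorted Mal'tsev polymorphism.

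\subsection{The relaxation}

It remains to join the instances $\calC_\lambda$. Given a Mal'tsev operation on
a set $D$, extend it to $D\cup\{*\}$ as follows. If exactly one argument is in
$D$, return that argument. If none or exactly two are in $D$, return $*$. The
extension is Mal'tsev, and the indicator function of $D$ is a homomorphism onto
$\langle\bbZ_2;x+y+z\rangle$.

The instance $\calJ$ has a variable $t_\alpha\in\bbZ_2$ for each node $\alpha$.
For each leaf $\lambda$ it also has a copy $x^\lambda$ of each variable of
$\calC_\lambda$, with $*$ added to the domain. Its constraints say:
\begin{itemize}
\item $t_\alpha=1$ at the root;
\item at an inner node, $t_\alpha$ is the sum of $t_\beta$ over the children
$\beta$;
\item $t_\lambda=1$ if and only if $x^\lambda\ne*$;
\item on each scope of $\calC_\lambda$, the variables $x^\lambda$ satisfy the
constraint of $\calC_\lambda$ or all equal $*$.
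\end{itemize}
All these relations are preserved by the Mal'tsev operations.

For $v=t_\alpha$ let $K_v=Z_\alpha$, and let $g_v(f)=1$ exactly when $f=\alpha$.
For $v=x^\lambda$ let $K_v=Z_\lambda+x$, and let $g_v(f)$ be $e^\lambda_x(f(x))$
if $f$ extends $\lambda$ and $*$ otherwise. These maps satisfy the constraints,
each of which involves at most $dh+\rho+1\le k$ variables of $\calI$. So $\calJ$
is a Mal'tsev relaxation of $L$, with the stated domain sizes and arities.

In a solution of $\calJ$, every inner node with $t_\alpha=1$ would have a child
with $t_\beta=1$. Some leaf would then have $t_\lambda=1$, and the variables
$x^\lambda$ would solve $\calC_\lambda$. Hence $\calJ$ is unsatisfiable, which
proves Claim~\ref{clm-upper}.

\section{Discussion} \label{sec-disc}

For consistency alone there is no intermediate level: a finite template solved
at a sublinear level is solved at a constant one \cite{ad,bk-width}. The example
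of Section~\ref{sec-lower} shows that this fails for a standard stronger
hierarchy. The \emph{$\bbZ$-affine $k$-consistency} algorithm of \cite{do}
accepts when the largest $k$-system exists and carries integer weights which sum
to $1$ on each list and are compatible with restriction.

\begin{clm}
For the three-element template of Section~\ref{sec-lower}, the least $k$ for
which $\bbZ$-affine $k$-consistency decides all instances with at most $n$
variables is $\Theta(\sqrt n)$.
\end{clm}

\begin{proof}
Reading $m$ as $x-y+z$ turns a pseudo-solution into integer weights. This gives
the lower bound.

For the upper bound, take an unsatisfiable instance and build the tree of
section~\ref{sec-tree} with $w=\phi$. A three-element domain of $\calC_\lambda$
would be a reduct of $\langle A;\phi\rangle$. That algebra has a two-element
semilattice quotient, and so has no Mal'tsev term. Thus all domains have at most
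two elements. By Claim~\ref{clm-core} they have no proper absorbing subalgebras,
so by Post's classification their term operations are affine over $\bbZ_2$.
Hence the relations of $\calC_\lambda$ are closed under $x+y+z$.

If the weights existed, some leaf $\lambda$ would have odd weight. Assign to $x$
the weighted sum modulo $2$ of the values $e^\lambda_x(f(x))$, over all
$f\in L(Z_\lambda+x)$ extending $\lambda$. On each scope this is a sum of an odd
number of permitted tuples. So it solves $\calC_\lambda$, a contradiction.
\end{proof}

Claims~\ref{clm-lower} and~\ref{clm-upper} determine the worst case among
templates with a WNU polymorphism. I have not classified the growth rates below
$\sqrt n$ which individual templates can have.

Definition~\ref{df-relax} places no bound on the Mal'tsev algebras or on the
effort needed to find them. One could therefore suspect that a sublinear level
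suffices for every template. The example in the next section rules this out.

\section{An example without a WNU polymorphism}

A template with no WNU polymorphism pp-constructs every template \cite{bop,mm}.
By Claims~\ref{clm-ps} and~\ref{clm-transfer}, Claim~\ref{clm-linear} will follow
from one template having unsatisfiable instances of total size $O(t)$ with
pseudo-solutions of level $\Omega(t)$. I use the pigeonhole principle on an
expander. The closure operation below is in the style of Alekhnovich and
Razborov \cite{ar}. Related closures give linear lower bounds for affine
hierarchies in \cite{cn,cgp}.

\subsection{The instance and its lists}

There are constants $\Delta$ and $\varepsilon>0$ such that, for all large $t$,
some bipartite graph with $2t$ pigeons, $t$ holes and degrees at most $\Delta$
has the following property. Every set $U$ of at most $\varepsilon t$ pigeons has
at least $|U|$ \emph{private} holes, that is, holes with exactly one neighbour
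in $U$. Random biregular graphs have this property; see \cite{ss,hlw}.

Let each pigeon be a variable whose value selects one of its holes, and forbid
two pigeons to select the same hole. This is an unsatisfiable instance of size
$O(t)$ over the template on $\{1,\dots,\Delta\}$ with all unary and binary
relations. Let $\Lambda(U)$ be the set of partial solutions on $U$.

Say that $x\in U$ is \emph{free in $U$} if it is adjacent to a private hole of
$U$. It is then free in every subset of $U$ containing it, and the restriction
$\Lambda(U)\to\Lambda(U-x)$ is onto.

Let $k=\lfloor\varepsilon t/(2\Delta)\rfloor$ and $|K|\le k$. Consider the sets
$U\supseteq K$ of size at most $\varepsilon t$ whose free pigeons all lie in
$K$. The set $K$ is one of them. Counting private holes shows that each has size
at most $\Delta k\le\varepsilon t/2$. So they are closed under unions, and there
is a largest one, $\overline K$.

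Let $J\subseteq K$. The set $\overline J\cup K$ is among those just considered,
so $\overline J\subseteq\overline K$. If
$\overline J\subsetneq U\subseteq\overline K$, then by maximality $U$ has a free
pigeon outside $J$, and this pigeon cannot be in $\overline J$. Therefore
\begin{equation} \label{eq-peel}
\overline J\text{ is reached from }\overline K
\text{ by deleting free pigeons one at a time.}
\end{equation}
Since $\overline\varnothing=\varnothing$, it follows that
$L(K)=\Lambda(\overline K)|_K$ is a $k$-system.

\subsection{The pseudo-solution}

\begin{clm}
There are elements $\nu_U\in F(\Lambda(U))$, for $|U|\le\varepsilon t$, such
that $\nu_U|_{U-x}=\nu_{U-x}$ whenever $x$ is free in $U$.
\end{clm}

\begin{proof}
The argument is the usual one for filling horns in a simplicial group. Use
induction on $|U|$, starting from the empty assignment. A nonempty $U$ has free
pigeons $x_1,\dots,x_r$ with $r\ge1$. Choose a private hole for each. Moving
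$x_i$ to its chosen hole induces an endomorphism $e_i$ of $F(\Lambda(U))$. These
endomorphisms are idempotent and commute.

Let $\alpha_i\in F(\Lambda(U))$ be obtained from $\nu_{U-x_i}$ by placing $x_i$
in its chosen hole. Then $e_i\alpha_i=\alpha_i$. For $i\ne j$ we have
$e_j\alpha_i=e_i\alpha_j$, because by induction both come from $\nu_{U-x_i-x_j}$
by placing the two pigeons. Define
\[
\beta_1=\alpha_1,\qquad \beta_i=m(\beta_{i-1},\,e_i\beta_{i-1},\,\alpha_i).
\]
One Mal'tsev identity gives $e_i\beta_i=\alpha_i$. For $j<i$, induction on $i$
and the other identity give
\[
e_j\beta_i=m(\alpha_j,\,e_i\alpha_j,\,e_j\alpha_i)=\alpha_j .
\]
So $\nu_U=\beta_r$ has the required restrictions.
\end{proof}

Put $\mu_K=\nu_{\overline K}|_K\in F(L(K))$. By \eqref{eq-peel}, these elements
form a pseudo-solution of level $k=\Omega(t)$. This proves
Claim~\ref{clm-linear}.

\end{document}
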